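\documentclass[10pt, letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{itemsep=0pt,parsep=2pt,topsep=2pt}
\setlist[enumerate]{itemsep=0pt,parsep=2pt,topsep=2pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Q{\mathcal{Q}}
\def\S{\mathcal{S}}
\def\A{\mathcal{A}}
\def\eps{\epsilon}
\def\sa{\mathsf{a}}
\def\sm{\mathsf{m}}
\def\tm{t_{\min}}

\begin{document}

\title{Limit sets of RVI Q-learning: sharp stepsize conditions\\ for convergence to a single solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
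\maketitle
\vspace*{-1cm}

\noindent{\bf Abstract:}
Yu, Wan, and Sutton proved that RVI Q-learning in a weakly communicating semi-Markov decision process approaches a compact, connected set of solutions of the optimality equation. They also proved that it converges to one solution when several stepsize parameters exceed a threshold. This paper determines how far the two results can be improved. The conclusion of the first cannot be strengthened: under its hypotheses, an affine copy of any compact connected subset of a Euclidean space can be the almost sure limit set. This happens for the stepsizes $\ln n/n$, and also for the stepsizes $1/n$ when holding times are estimated on a slower timescale. In the second result, the threshold can be lowered to zero and the additional asynchrony condition can be dropped. Together, these findings give an exact criterion. Among admissible stepsizes with $\inf_{n\ge1} n\alpha_n>0$, convergence to a point in Markov decision processes is guaranteed if and only if $\sum_{k<n}\alpha_k=O(\ln n)$.

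\section{Introduction}

RVI Q-learning is a model-free method for average-reward Markov and semi-Markov decision processes (MDPs/SMDPs), based on relative value iteration. Abounadi, Bertsekas, and Borkar \cite{ABB01} introduced it for unichain MDPs, where the average-reward optimality equation (AOE) determines the state-action values up to a constant. The algorithm fixes that constant through a function $f$, whose value at the current iterate estimates the optimal reward rate. In weakly communicating problems the AOE can have further degrees of freedom \cite{ScF78}, so the algorithm can have a continuum of equilibria. This paper asks when the iterates must select one of them.

Wan, Yu, and Sutton \cite{WYS24} proved convergence to the set of equilibria for the functions $f$ of \cite{ABB01,WNS21}. Yu, Wan, and Sutton \cite{YWS25b} extended this to SMDPs and to functions $f$ that are strictly increasing under scalar translation (SISTr). They also proved convergence to a single point, using a shadowing theorem for asynchronous stochastic approximation (SA) \cite{YWS25a}. That result needs stepsizes $1/(An)$ or $1/(An\ln n)$ with $A$ above a threshold, and it places similar thresholds on the update frequencies and the holding-time estimates. It leaves out the stepsizes $\ln n/n$ and slower-timescale estimation of holding times \cite[Exs.~2.1 and~3.3]{YWS25b}.

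Whether the algorithm can actually fail to converge in the remaining cases has, to our knowledge, been open. General SA theory cannot exclude failure, since every compact connected set of equilibria is internally chain transitive (see \cite{BeH96} and \cite[Sec.~2.2]{YWS25a}). Nor does that theory provide an example, because the perturbations in RVI Q-learning cannot be chosen freely. For synchronous iterations with nonexpansive maps, Bravo and Cominetti \cite{BrC24} proved convergence to a point. Kar, Chandak, Singh, and Bhatnagar \cite{KCSB26a,KCSB26b} recently obtained residual rates for synchronous RVI Q-learning in weakly communicating MDPs. With synchronous updates, however, $f$ only shifts all components equally, so the effect studied here is absent. Single-limit theorems for stochastic gradients \cite{Ben16} need a gradient structure. The recent multichain algorithms of Yu and Heidt \cite{YuH26} build on the set convergence of \cite{YWS25b}.

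The contributions of this paper are as follows.
\begin{itemize}[leftmargin=0.8cm]
\item[(i)] We construct instances that satisfy all hypotheses of the set-convergence theorem of \cite{YWS25b} and whose limit set is almost surely (a.s.) a prescribed continuum (Thm.~\ref{thm-neg}). Three states suffice for non-convergence. The function $f$ is smooth, and all update frequencies converge to the same limit.
\item[(ii)] We prove convergence to a point with every threshold of \cite{YWS25b} replaced by zero and with no additional asynchrony condition (Thm.~\ref{thm-pos}). The proof replaces shadowing by a one-dimensional barrier argument.
\item[(iii)] The two theorems match, giving necessary and sufficient stepsize conditions (Cor.~\ref{cor-sharp}).
\end{itemize}

Section~\ref{sec-2} recalls the algorithm and the known results that we use. Section~\ref{sec-3} presents the examples and the theorems, and Sec.~\ref{sec-4} contains the proofs. Section~\ref{sec-5} discusses the cases that remain.

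\smallskip
\noindent{\bf Notation:} Throughout, $\|\cdot\|$ is the sup-norm. For scalars, $a\vee b:=\max\{a,b\}$, $a^+:=a\vee0$, and $a^-:=(-a)^+$. A scalar is added to a vector componentwise. The \emph{limit set} of a sequence is the set of its subsequential limits.

\section{RVI Q-Learning: Assumptions \& Known Results}\label{sec-2}

\subsection{Setup and Key Theorems}

Consider an SMDP with finite state and action spaces $\S$ and $\A$, and let $d:=|\S\times\A|$. For a pair $(s,a)$, let $r_{sa}$, $t_{sa}$, and $P(\cdot\,|\,s,a)$ be the expected reward, the expected holding time, and the law of the next state. Put $\tm:=\min_{s,a}t_{sa}$.

\begin{assumption}[Model]\label{as-model}
The SMDP is weakly communicating, $\tm>0$, and the rewards and holding times have finite second moments.
\end{assumption}

The optimal reward rate is then a constant $r^*$. Given $f:\R^d\to\R$, define
\[
H(q)(s,a):=\frac{r_{sa}+\sum_{s'}P(s'|s,a)\max_{a'}q(s',a')-q(s,a)}{t_{sa}}-r^*,\qquad u:=r^*-f,\qquad h:=H+u.
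\]
The solution set of the AOE is $\Q:=\{q\mid H(q)=0\}\neq\varnothing$. Let $\Q_f:=\{q\in\Q\mid f(q)=r^*\}$. Note that $H(q+c)=H(q)$ for $c\in\R$, and that $q\mapsto q+\tm H(q)$ is nonexpansive.

At iteration $n$, the algorithm selects a nonempty set $Y_n\subset\S\times\A$, which may depend on the history. Let $\nu(n,i)$ count the selections of the pair $i$ before iteration $n$. For each $i\in Y_n$, a fresh next state, holding time, and reward $(S,\tau,R)$ are drawn, and
\begin{align}
Q_{n+1}(i)&=Q_n(i)+\alpha_{\nu(n,i)}\Big(\frac{R+\max_{a'}Q_n(S,a')-Q_n(i)}{T_n(i)\vee\eta_n}-f(Q_n)\Big),\label{eq-Q}\\
T_{n+1}(i)&=T_n(i)+\beta_{\nu(n,i)}\big(\tau-T_n(i)\big).\label{eq-T}
\end{align}
The other components do not change. In the version for MDPs, the denominator in \eqref{eq-Q} is $1$ and \eqref{eq-T} is omitted. We write
\[
\Sigma_n:=\sum_{k<n}\alpha_k,\qquad \ell(\alpha):=\limsup_{n\to\infty}\frac{\ln\alpha_n}{\Sigma_n},\qquad \bar n(n,x):=\min\Big\{m>n\ \Big|\ \sum_{k=n}^m\alpha_k\ge x\Big\}.
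\]
The remaining assumptions are also those of \cite{YWS25b}.

\begin{assumption}[Function $f$]\label{as-f}
The function $f$ is Lipschitz, with constant $L_f$. It is SISTr: for each $q$, the map $c\mapsto f(q+c)$ is a strictly increasing bijection of $\R$. The pointwise limit $f_\infty:=\lim_{c\to\infty}f(c\,\cdot)/c$ exists and has this property at $q=0$.
\end{assumption}

\begin{assumption}[Stepsizes]\label{as-ss}\hfill
\begin{itemize}[leftmargin=0.8cm]
\item[\rm(i)] $\{\alpha_n\}$ is positive and eventually nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\item[\rm(ii)] For $x\in(0,1)$, $\sup_n\alpha_{\lfloor xn\rfloor}/\alpha_n<\infty$ and $\Sigma_{\lfloor xn\rfloor}/\Sigma_n\to1$.
\item[\rm(iii)] $\beta_n\in[0,1]$, $\sum_n\beta_n=\infty$, $\sum_n\beta_n^2<\infty$, and $0<\eta_n\to0$.
\end{itemize}
\end{assumption}

\begin{assumption}[Admissible schedules]\label{as-us}\hfill
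\begin{itemize}[leftmargin=0.8cm]
\item[\rm(i)] There is a deterministic $\nu_0>0$ with $\liminf_n\nu(n,i)/n\ge\nu_0$ a.s.\ for all $i$.
\item[\rm(ii)] For all $x>0$ and all $i,i'$, the ratio $\sum_{k=\nu(n,i)}^{\nu(\bar n(n,x),i)}\alpha_k\big/\sum_{k=\nu(n,i')}^{\nu(\bar n(n,x),i')}\alpha_k$ converges a.s.
\end{itemize}
\end{assumption}

\begin{theorem}[{from \cite[Thms.~3.1 and~3.2]{YWS25b}}]\label{thm-yws}
Let Assums.~\ref{as-model}--\ref{as-us} hold, and put $A_*:=2/\tm+L_f$.
\begin{itemize}[leftmargin=0.8cm]
\item[\rm(i)] Almost surely, $\{Q_n\}$ is bounded and its limit set is a compact connected subset of $\Q_f$.
\item[\rm(ii)] The limit set is a.s.\ a single point if both of the following hold.
\begin{itemize}[leftmargin=0.5cm]
\item[\rm a.] Either $\alpha_n=1/(An\ln n)$ with $A>A_*$; or $\alpha_n=1/(An)$, the frequencies $\nu(n,i)/n$ converge a.s.\ at rate $O(n^{-\gamma})$, and $A\min\{\gamma,\frac12\}>A_*$.
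\item[\rm b.] For some $\varsigma>A_*$, $\beta_n\ge\varsigma\alpha_n$ eventually and $-\varsigma\ell(\beta)/2>A_*$. Here $\ell(\beta)$ is defined like $\ell(\alpha)$, using the partial sums of $\{\beta_n\}$.
\end{itemize}
\end{itemize}
\end{theorem}

\subsection{Auxiliary Facts}

We use three further published results.
\begin{itemize}[leftmargin=1cm]
\item[(F1)] Under Assums.~\ref{as-ss} and~\ref{as-us}, the limits in Assum.~\ref{as-us}(ii) equal $1$ (\cite{Bor98}; see \cite[Rem.~2.3]{YWS25a}).
\item[(F2)] If $F:\R^d\to\R^d$ is nonexpansive and has a fixed point, then every solution of $\dot y=F(y)-y$ converges to a fixed point \cite[Thm.~3.1]{BoS97}.
\item[(F3)] Since $H$ is piecewise affine, there are $C_0,\delta_0>0$ such that $\operatorname{dist}(q,\Q)\le C_0\|H(q)\|$ whenever $\|H(q)\|\le\delta_0$. This is \cite[Prop.~1]{Rob81}, applied to $H^{-1}$.
\end{itemize}

Define the \emph{local clocks} $\Lambda_i(n):=\Sigma_{\nu(n,i)}$ and their mean $\Lambda(n):=d^{-1}\sum_i\Lambda_i(n)$. Assumptions~\ref{as-ss} and~\ref{as-us}(i) give $\Lambda_i(n)/\Lambda(n)\to1$. They also give $\alpha_n\le\alpha_{\nu(n,i)}\le C\alpha_n$ for large $n$, with $C$ a constant. Since every $Y_n$ is nonempty, it follows that
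\begin{equation}\label{eq-window}
\Lambda(\bar n(n,x))-\Lambda(n)\ge x/d-o(1),\qquad \Lambda_i(\bar n(n,x))-\Lambda_i(n)\le Cx+o(1).
\end{equation}

Finally, $\ell(\alpha)\le0$ always, and
\begin{equation}\label{eq-ell}
\ell(\alpha)<0\quad\Longleftrightarrow\quad\Sigma_n=O(\ln n).
\end{equation}
Indeed, if $\alpha_n\le e^{-c\Sigma_n}$ eventually, then $e^{c\Sigma_n}$ has bounded increments. The converse holds because Assum.~\ref{as-ss}(i) implies $\alpha_n=O(n^{-1/2})$.

\section{Limit Sets of RVI Q-Learning}\label{sec-3}

\subsection{A Family of Examples}\label{sec-3.1}

Fix $N\ge1$ and $\delta\in(0,\frac1{10}]$. The states $1,\dots,N+2$ are arranged in a cycle. Each state $s$ has two \emph{stay} actions $\sa,\sa'$, which return to $s$ with reward $1$. It also has two \emph{move} actions $\sm,\sm'$, which lead to the next state $s+1$ with reward $-9$. All holding times equal $1$. We then make the single pair $(1,\sm)$ random in one of two ways:
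\begin{itemize}[leftmargin=0.6cm]
\item In \emph{Model A}, its reward is $-9\pm\delta$ with equal probabilities. This model is an MDP.
\item In \emph{Model B}, its holding time is uniform on $[1-\delta,1+\delta]$.
\end{itemize}
We take $T_0\equiv1$ and $\eta_n\le\frac12$. Both models are communicating, with $r^*=1$. Every solution of the AOE has the form
\[
q^V(s,\sa)=q^V(s,\sa')=V(s),\qquad q^V(s,\sm)=q^V(s,\sm')=V(s+1)-10,
\]
and $q^V\in\Q$ for every $V\in[-2,2]^{N+2}$.

For $q\in\R^d$, write
\[
x_s:=q(s,\sa),\quad x_s':=q(s,\sa'),\quad g_s:=x_s'-x_s,\quad w:=x_1-x_2,\quad p:=q(1,\sm)-q(1,\sm').
\]
Define
\begin{equation}\label{eq-f}
f(q):=1+\phi(x_1)-w-\chi(p)\psi(w),
\end{equation}
where
\[
\psi(z):=\frac{z}{1+z^2},\qquad\chi(z):=\frac{z^2}{1+z^2},\qquad\phi(z):=\frac{z^3}{1+z^2}.
\]
This function is smooth and Lipschitz. It is SISTr, because scalar translation leaves $w$ and $p$ unchanged and $\phi$ is an increasing bijection of $\R$. Since $\phi(z)=z-\psi(z)$, the difference $f(q)-x_2$ is bounded, so $f_\infty(q)=x_2$. Thus Assum.~\ref{as-f} holds. We will use the bounds $0\le\phi'(z)\le\min\{3z^2,2\}$.

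Index the coordinates of $\R^N$ by $3,\dots,N+2$. The injective affine map $\iota(y):=q^{(0,0,y)}$ sends $[-1,1]^N$ into $\Q_f$.

\subsection{Non-Convergence and Convergence Results}

The first theorem shows that the conclusion of Thm.~\ref{thm-yws}(i) cannot be strengthened.

\begin{theorem}\label{thm-neg}
Let Assum.~\ref{as-ss} hold, with $\inf_{n\ge1}n\alpha_n>0$. Consider the function \eqref{eq-f} and either
\begin{itemize}[leftmargin=0.8cm]
\item[\rm(a)] Model A, with $\ell(\alpha)=0$; or
\item[\rm(b)] Model B, with $\ell(\alpha)<0$ and $\beta_n/\alpha_n\to0$.
\end{itemize}
Let $K\subset[-1,1]^N$ be nonempty, compact, and connected. For every sufficiently small $\delta>0$, there are $Q_0\in\Q_f$ and a schedule satisfying Assum.~\ref{as-us} such that, almost surely, $\nu(n,i)/n\to\frac13$ for all $i$ and the limit set of $\{Q_n\}$ is $\iota(K)$.
\end{theorem}

Case (a) covers every sequence in Assum.~\ref{as-ss} with $n\alpha_n\to\infty$, however slowly. Case (b) covers, for example, $\alpha_n=1/(An)$ and $\beta_n=1/(Bn\ln n)$ for all $A,B>0$.

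\begin{remark}\label{rem-det}
The schedule in Thm.~\ref{thm-neg} depends on the past iterates, as the framework of \cite{YWS25b} permits. If all $\beta_n<1$, case (b) has a variant with a schedule fixed in advance. Let every holding time equal $1$, and start from the inexact estimate $T_0(1,\sm)=1+\delta$. The same proof applies (see Lem.~\ref{lem-probe}), and nothing in the run is random.
\end{remark}

The second theorem gives the matching positive result.

\begin{theorem}\label{thm-pos}
Under Assums.~\ref{as-model}--\ref{as-us}, $\{Q_n\}$ converges a.s.\ to a single point of $\Q_f$ in each of the following cases.
\begin{itemize}[leftmargin=0.8cm]
\item[\rm(a)] $\ell(\alpha)<0$ and, if holding times are estimated,
\begin{equation}\label{eq-beta}
\liminf_{n\to\infty}\frac{\beta_n}{\alpha_n}>0,\qquad\limsup_{n\to\infty}\frac{\ln\beta_n}{\Sigma_n}<0.
\end{equation}
\item[\rm(b)] The model is an MDP, and for some $\kappa>0$, $f(q+c)\ge f(q)+\kappa c$ for all $q$ and all $c\ge0$.
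\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{eq-beta} holds if $\ell(\beta)<0$ and $\beta_n\ge\varsigma\alpha_n$ eventually for some $\varsigma>0$. Hence part (a) contains Thm.~\ref{thm-yws}(ii) with $A_*$ replaced by $0$. No knowledge of $\tm$ or $L_f$ is needed, and the update frequencies need not converge. Part (b) covers the functions $f$ of \cite{ABB01,WNS21,WYS24}. Non-convergence in MDPs is therefore a feature of the larger SISTr class.
\end{remark}

Call a choice of stepsizes \emph{safe} if $\{Q_n\}$ converges a.s.\ for every choice of the other data satisfying Assums.~\ref{as-model}--\ref{as-us}.

\begin{cor}\label{cor-sharp}
Let Assum.~\ref{as-ss} hold, with $\inf_{n\ge1}n\alpha_n>0$.
\begin{itemize}[leftmargin=0.8cm]
\item[\rm(i)] $\{\alpha_n\}$ is safe for MDPs if and only if $\Sigma_n=O(\ln n)$.
\item[\rm(ii)] Suppose $\{\beta_n\}$ is eventually nonincreasing and $\beta_n/\alpha_n$ has a limit in $[0,\infty]$. The pair $(\{\alpha_n\},\{\beta_n\})$ is safe for SMDPs if and only if $\Sigma_n=O(\ln n)$ and this limit is positive.
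\end{itemize}
\end{cor}

\begin{proof}
Combine the two theorems with \eqref{eq-ell}. In (ii), monotonicity gives $\beta_n=O(n^{-1/2})$, so the second condition in \eqref{eq-beta} follows from $\Sigma_n=O(\ln n)$.
\end{proof}

For example, the two theorems show that $\alpha_n=(\ln n)^b/(An)$, with $b\ge-1$, is safe for MDPs exactly when $b\le0$. The value of $A$ is irrelevant.

\section{Proofs}\label{sec-4}

\subsection{Proof of Theorem~\ref{thm-neg}}

The construction rests on the following mechanism. When the two stay actions of a state are updated in alternating blocks, the maximum in \eqref{eq-Q} gives that state an extra upward drift proportional to $|u|$. This is a schedule-induced analogue of the overestimation effect in Q-learning \cite{ThS93}. Applying it to states 1 and 2 in turn makes $w$ oscillate, with amplitudes that tend to zero but are not summable. Every other state can be made to follow either state 1 or state 2, which turns the oscillation into travel in any direction. The delicate point is to show that no half-oscillation stalls. This is where the stepsize hypotheses and the flatness of $\phi$ at $0$ are needed.

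In this subsection, the constants in $O(\cdot)$ are absolute, and $j_0$ is a sufficiently large absolute constant.

\subsubsection{Constructing the Update Schedule}

\emph{Rounds.} A round starts when all pairs have the same update count $m$. It has a length $L\ge1$ and a delay set $J\subset\S$. It consists of three phases of $L$ iterations each, in which $Y_n$ is, respectively:
\begin{enumerate}[leftmargin=0.8cm]
\item all stay pairs except $(s,\sa')$, $s\in J$;
\item the pairs $(s,\sa')$, $s\in J$, together with the move pairs at all states other than $1$;
\item the two move pairs at state $1$.
\end{enumerate}
Each pair thus uses the stepsizes $\alpha_m,\dots,\alpha_{m+L-1}$. A \emph{rest round} has $L=1$ and $J=\varnothing$. An \emph{$\eps$-round} has the smallest $L$ with $\Sigma_{m+L}-\Sigma_m\ge\eps$.

\smallskip
\noindent\emph{Stages.} For $j\ge1$, let
\[
b_j:=\frac1{j+j_0},\qquad\eps_j:=b_j^{1/3},\qquad(k_j,\theta_j):=\begin{cases}(1,+1),&j\text{ odd},\\(2,-1),&j\text{ even}.\end{cases}
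\]
Stage $0$ is a \emph{rest}. Stage $j\ge1$ is a \emph{push} followed by a rest. For the duration of stage $j\ge1$, each state $s\ge3$ is \emph{attached} to state $1$ or to state $2$.

The push of stage $j$ consists of $\eps_j$-rounds, whose delay set contains $k_j$ and the states attached to $k_j$, and no others. It ends at the first round boundary with $\theta_jw\ge b_j$. The rest of stage $j-1$ consists of rest rounds. It ends at the first round boundary at which
\begin{equation}\label{eq-ready}
|\phi(x_1)-w|\le b_j/4,\qquad\max_s|g_s|\le\eps_jb_j,\qquad\sup_{l\ge m}\alpha_l\le\eps_j^2.
\end{equation}

\smallskip
\noindent\emph{Attachments.} Since $K$ is compact and connected, there is a sequence of targets $z^1,z^2,\ldots\in K$ with limit set $K$, such that $\|z^{l+1}-z^l\|$ is at most $\frac12$ and tends to $0$. (Join the points of finer and finer finite nets by finer and finer chains.) Put $y:=(x_s-x_1)_{s\ge3}$.

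At the start of an odd stage $j$, let $z$ be the current target, initially $z^1$. If $y_s<z_s$, attach $s$ to state $1$ in stage $j$ and to state $2$ in stage $j+1$. Otherwise do the reverse. If $\|y-z\|\le3b_j$ at the end of stage $j+1$, pass to the next target.

\smallskip
\noindent\emph{Initialization.} Let $Q_0:=q^V$, where $V$ is determined by $w=\phi(x_1)=-b_1$ and $y=z^1$. Then $Q_0\in\Q_f$. Let $m_*$ be the least integer with $\alpha_m\le\frac12$ for all $m\ge m_*$. By \eqref{eq-ready}, the first $m_*$ rounds belong to stage $0$. For $\delta=0$, every update would leave $Q_0$ unchanged. By continuity, we can take $\delta$ so small that $\|Q_n-Q_0\|\le\eps_1b_1$ during these rounds, on every sample path.

\subsubsection{Bounds That Hold on Every Sample Path}

We first analyze the recursion in which the maximum in \eqref{eq-Q} is taken over the stay actions only. Lemma~\ref{lem-steer} will show that this is the actual algorithm. An update of a stay value with stepsize $\gamma$ then reads
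\begin{equation}\label{eq-stay}
x_s\leftarrow x_s+\gamma(u+g_s^+),\qquad x_s'\leftarrow x_s'+\gamma(u+g_s^-),\qquad\text{where }\ u=w+\chi(p)\psi(w)-\phi(x_1).
\end{equation}
The bounds below do not assume that every push ends. They also remain valid if a rest is prolonged forever.

Fix a stage $j\ge1$ and drop the index $j$. With $\bar k:=3-k$, we have $\theta w=x_k-x_{\bar k}$. Define
\[
g:=g_k,\qquad\bar g:=g_{\bar k},\qquad G:=|g|+|\bar g|,\qquad D:=G+\eps|u|,\qquad\Gamma:=\theta w+\tfrac12g-2|\bar g|.
\]
Note that $|\Gamma-\theta w|\le2G$. The next lemma shows that $\Gamma$ increases during a push, whatever the sign of $u$.

\begin{lemma}\label{lem-round}
Suppose a round of the push starts with $|x_1|\le2\eps$ and $D\le\eps^2$. Here and below, $D,G,\Gamma,u$ denote the values at its start. Throughout the round, $x_1$, $g$, and $\bar g$ move by $O(D)$, $w$ moves by $O(\eps D)$, and $\phi(x_1)$ moves by $O(\eps^2D)$. At its end, for an absolute constant $c_1>0$,
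\begin{equation}\label{eq-round}
\Gamma_{\rm new}\ge\Gamma+c_1\eps D,\qquad G_{\rm new}\le(1-\eps/2)\,G+\eps^2|u|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma_0,\dots,\gamma_{L-1}\le\eps^2$ be the stepsizes of the round. Put $t_l:=\sum_{l'<l}\gamma_{l'}$ and $E:=t_L\in[\eps,\eps+\eps^2]$. Let $[l]$ mark values after $l$ steps of phase~1. In this phase $p$ is constant, and \eqref{eq-stay} gives
\begin{align*}
g[l+1]&=g[l]-\gamma_l\big(u[l]+g[l]^+\big),&\bar g[l+1]&=(1-\gamma_l)\,\bar g[l],\\
\theta w[l+1]&=\theta w[l]+\gamma_l\big(g[l]^+-\bar g[l]^+\big),&\big|x_1[l+1]-x_1[l]\big|&\le\gamma_lD[l]/\eps.
\end{align*}
Suppose $D[l']\le3D$ for all $l'<l$. Up to step $l$, $x_1$ then moves by at most $6D$. It therefore stays in $[-3\eps,3\eps]$, where $\phi'\le27\eps^2$. Hence $\phi(x_1)$ moves by $O(\eps^2D)$, while $w$ moves by $O(\eps D)$. It follows that
\begin{equation}\label{eq-phase1}
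u[l]=u+O(\eps D),\qquad g[l]=g-t_lu+O(\eps D),\qquad\bar g[l]=\bar g+O(\eps D).
\end{equation}
These estimates give $D[l]\le2D+O(\eps D)\le3D$. By induction, they hold for all $l\le L$.

In phase~2, $u$ keeps the value $u[L]$, and step $l$ adds $\gamma_l$ times $u[L]$ plus the negative part of the current gap to the gap of state $k$. This gap therefore remains $O(D)$, and after $l$ steps it equals $g-(E-t_l)u+O(\eps D)$. Phase~3 changes no stay value.

Now sum \eqref{eq-stay} over the round. Replacing the Riemann sums by integrals costs at most $E\eps^2|u|=O(\eps^2D)$. Up to errors $O(\eps^2D)$, the changes over the round are therefore
\begin{align*}
\Delta x_k&=Eu+\int_0^E(g-tu)^+\,dt,&\Delta x_k'&=Eu+\int_0^E(g-tu)^-\,dt,\\
\Delta x_{\bar k}&=Eu+E\bar g^+,&\Delta|\bar g|&=-E|\bar g|.
\end{align*}
Since $\Gamma=\frac12(x_k+x_k')-x_{\bar k}-2|\bar g|$, we obtain
\[
\Delta\Gamma\ge\frac\eps2\int_0^1|g-t\eps u|\,dt+\eps|\bar g|-O(\eps^2D),\qquad\Delta g=-Eg+\tfrac12E^2u+O(\eps^2D).
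\]
The last integral is a norm of $(g,\eps u)\in\R^2$, so it is at least a constant times $|g|+\eps|u|$. Both inequalities in \eqref{eq-round} follow, as $\eps$ is small.
\end{proof}

\begin{lemma}\label{lem-stage}
Every stage $j\ge1$ that is reached has the following properties.
\begin{itemize}[leftmargin=0.8cm]
\item[\rm(i)] Lemma~\ref{lem-round} applies to each round of the push. At the starts of these rounds, $\theta\phi(x_1)\le-b/8$, and the values of $D$ have a finite sum.
\item[\rm(ii)] Throughout the stage, $x_1=O(\eps)$, $w=O(b)$, and $G=O(\eps b)$.
\item[\rm(iii)] At the start of the stage, $\theta w=-b+O(\eps b)$. Throughout its rest, $\theta w=b+O(\eps b)$.
\end{itemize}
In stage $0$, all $g_s=0$, $w=-b_1$, $y=z^1$, and $|x_1|\le2\eps_1$.
\end{lemma}

\begin{proof}
We argue by induction on $j$. To keep the constants absolute, we assume only that the stage starts with $\theta w\in[-2b,-b/2]$. By \eqref{eq-ready}, it then starts with $\theta\phi(x_1)\in[-9b/4,-b/4]$ and $G\le2\eps b$.

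We claim that at every round boundary of the push,
\begin{equation}\label{eq-inv}
|w|\le3b,\qquad\theta\phi(x_1)\in[-3b,-b/8],\qquad G\le18\eps b.
\end{equation}
These bounds imply $|u|\le9b$ and $D\le27\eps b\le\eps^2$. They also imply $|x_1|\le2\eps$, since $\phi(2\eps)\ge3\eps^3=3b$. So Lem.~\ref{lem-round} applies whenever they hold.

Suppose that \eqref{eq-inv} holds at the starts of rounds $0,\dots,r$ of the push, and consider the end of round $r$. By \eqref{eq-round}, $G\le18\eps b$ there. Since $\theta w<b$ at the start of round $r$, we have $\theta w\le b+O(\eps^2b)$. Since $\Gamma$ has not decreased, $\theta w\ge-2b-72\eps b$. Summing \eqref{eq-round} gives
\[
c_1\eps\sum_{r'\le r}D_{r'}\le4b,
\]
where $D_{r'}$ is the value at the start of round $r'$. Hence $\phi(x_1)$ has moved by $O(\eps^2\cdot b/\eps)=O(\eps b)$ in total. This proves \eqref{eq-inv}, part (i), and part (ii) during the push. If the push ends, it ends with $\theta w=b+O(\eps^2b)$.

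In a rest round with stepsize $\gamma$, each $g_s$ is multiplied by $1-\gamma$, and each $x_s\vee x_s'$ receives the same increment $\gamma u$. Thus $w$ moves by at most $36\eps b$ during the entire rest. Moreover, $x_1$ is replaced by $x_1-\gamma\phi(x_1)+\gamma v$, where $|v|\le G+2|w|\le3b\le\phi(2\eps)$. For $\gamma\le\frac12$, the map $z\mapsto z-\gamma\phi(z)$ is nondecreasing, so $x_1$ stays in $[-2\eps,2\eps]$. This proves (ii) and the second assertion of (iii).

Since $b_j/b_{j+1}=1+b_j$, the next stage starts as asserted in (iii), which closes the induction. In stage $0$, all stay values receive equal increments. The bound on $x_1$ there follows from the choice of $\delta$ for the first $m_*$ rounds, and from the preceding argument afterwards.
\end{proof}

\begin{lemma}\label{lem-steer}
The move values always lie below the stay values, so \eqref{eq-stay} describes the actual algorithm. In Model B, the quantity $Z:=-9+(x_2\vee x_2')-Q_n(1,\sm)$ always lies in $[\frac12,\frac32]$. If all stages end, then $x_1$, $x_2$, and all $g_s$ tend to $0$, and the limit set of $y$ is $K$.
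\end{lemma}

\begin{proof}
Let $s$ be attached to $s_0\in\{1,2\}$ in stage $j$. At each iteration of the stage, the same map is applied to $(x_s,x_s')$ and to $(x_{s_0},x_{s_0}')$. This map is order-preserving and commutes with scalar translation. Hence $x_s-x_{s_0}$ and $x_s'-x_{s_0}'$ remain in the interval spanned by their initial values. By \eqref{eq-ready}, that interval has length at most $2\eps_jb_j$.

By Lem.~\ref{lem-stage}, it follows that $g_s=O(\eps_jb_j)$ and that $y_s$ moves by $O(b_j)$ within the stage. The net change of $y_s$ over a completed stage is $O(\eps_jb_j)$ if $s_0=1$, and $-2\theta_jb_j+O(\eps_jb_j)$ if $s_0=2$.

Over the stages $j$ and $j+1$, with $j$ odd, each $y_s$ therefore takes a step in the direction of $z_s$, of size between $b_j$ and $3b_j$. So
\[
\|y-z\|_{\rm new}\le\max\{\|y-z\|-b_j,\ 3b_j\}.
\]
Consequently, if $z^{l+1}$ becomes the target at the start of stage $j$, then $y$ stays within $\|z^{l+1}-z^l\|+O(b_j)$ of it for as long as it is the target. The same holds for $z^1$, with the bound $O(b_1)$. If all stages end, every target is reached, because $\sum_{j\text{ odd}}b_j=\infty$. This proves the last assertion.

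In all cases, these bounds keep every stay value in $[-2,2]$ and give $|x_2|,|x_2'|,|u|\le\frac1{10}$. The holding-time estimates $T$ lie in $[0.9,1.1]$. After the first $m_*$ rounds, an update replaces a move value at $s$ by a convex combination of itself and
\[
R+(x_{s+1}\vee x_{s+1}')-T(1-u).
\]
This number is at most $-6$. For the pair $(1,\sm)$ in Model B, it is within $0.31$ of $-10$. The move values satisfy the same bounds during the first $m_*$ rounds, and hence always. The first two assertions follow.
\end{proof}

\subsubsection{Showing That Every Stage Ends}

The hypotheses (a) and (b) of Thm.~\ref{thm-neg} enter only through the next lemma.

\begin{lemma}\label{lem-probe}
Almost surely, if a push never ends, then the values $p_r$ of $p$ at the starts of its rounds satisfy $p_r\to0$ and $\limsup_{r\to\infty}r^{-1}\ln|p_r|=0$.
\end{lemma}

\begin{proof}
We may regard the i.i.d.\ observations at $(1,\sm)$ as drawn in advance. The update counts $m_0<m_1<\cdots$ at the starts of the rounds are determined by $j$ and $m_0$. There are countably many such sequences, so it suffices to treat a fixed one. Note that $\Sigma_{m_{r+1}}-\Sigma_{m_r}\in[\eps,2\eps]$.

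Let $p^{(m)}$ and $\vartheta_m$ be the values of $p$ and $T(1,\sm)-1$ after $m$ updates of $(1,\sm)$. Subtracting the simultaneous updates of $(1,\sm)$ and $(1,\sm')$ gives
\begin{equation}\label{eq-p}
p^{(m+1)}=(1-\alpha_m)p^{(m)}+\alpha_m\xi_m.
\end{equation}
In Model A, the $\xi_m=\pm\delta$ are independent and symmetric. In Model B, $\xi_m=-Z\vartheta_m/(1+\vartheta_m)$, which tends to $0$. In both cases $p^{(m)}\to0$ a.s.

In case (a), $\alpha_n=e^{-o(\Sigma_n)}$ along a deterministic subsequence. For large $n$ with $m_r\le n<m_{r+1}$, monotonicity gives $\alpha_{m_r-1}\ge\alpha_n$. Thus $\alpha_{m_r-1}\ge e^{-o(r)}$ along a deterministic infinite set of indices $r$. By \eqref{eq-p}, the event $|p^{(m_r)}|\ge\delta\alpha_{m_r-1}$ has conditional probability at least $\frac12$ given $\xi_0,\dots,\xi_{m_r-2}$. By the conditional Borel--Cantelli lemma, it occurs a.s.\ for infinitely many of these $r$.

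In case (b), choose $m'$ with $\beta_m\le\frac12$ for $m\ge m'$, and put $\Pi_m:=\prod_{l=m'}^{m-1}(1-\beta_l)$. Since $\beta_m/\alpha_m\to0$, we have $\Pi_m=e^{-o(\Sigma_m)}$. With $\tau_l$ denoting the observed holding times,
\[
\frac{\vartheta_m}{\Pi_m}=\vartheta_{m'}+\sum_{l=m'}^{m-1}\frac{\beta_l(\tau_l-1)}{\Pi_{l+1}}.
\]
Because $\ell(\alpha)<0$, there is $c>0$ with $\beta_l^2/\Pi_{l+1}^2\le\alpha_le^{-c\Sigma_l}$ for large $l$, and the right side is summable. So $\vartheta_m/\Pi_m$ converges a.s. The limit contains an independent uniformly distributed summand, so it is a.s.\ nonzero. (In the variant of Rem.~\ref{rem-det}, this ratio is a positive constant.)

By Lem.~\ref{lem-steer}, $\xi_m$ therefore eventually has a constant sign and satisfies $|\xi_m|\ge e^{-o(\Sigma_m)}$. Iterating \eqref{eq-p} over round $r$ shows that $p_{r+1}$ is a convex combination of $p_r$ and the $\xi_m$ of that round. The $\xi_m$ have total weight at least $1-e^{-\eps}$. Hence $|p_r|+|p_{r+1}|\ge e^{-o(r)}$.
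\end{proof}

\begin{lemma}\label{lem-push}
Almost surely, every push that starts also ends.
\end{lemma}

\begin{proof}
Suppose a push never ends. Let the subscript $r$ mark values at the start of its round $r$, and write $\phi_r$ for the value of $\phi(x_1)$. By Lem.~\ref{lem-stage}(i), $S_r:=\sum_{r'\ge r}D_{r'}$ is finite, so $u_r\to0$ and $G_r\to0$. By Lem.~\ref{lem-round}, $w_r$ and $\phi_r$ have limits $w_\infty$ and $\phi_\infty$, and
\[
\theta(w_\infty-w_r)\ge c_1\eps S_r-2G_r,\qquad|\phi_r-\phi_\infty|=O(\eps^2S_r).
\]
Since $p_r\to0$, the formula for $u$ in \eqref{eq-stay} gives $w_\infty=\phi_\infty$. Thus $\theta w_\infty\le-b/8$. For large $r$ we then have $\theta w_r<0$, and the same formula becomes
\[
-\theta u_r=\theta(w_\infty-w_r)+\theta(\phi_r-\phi_\infty)+\chi(p_r)|\psi(w_r)|.
\]
Combining the last two displays yields
\[
\tfrac12c_1\eps S_r+\chi(p_r)|\psi(w_r)|\le|u_r|+2G_r\le\frac{D_r}{\eps}=\frac{S_r-S_{r+1}}{\eps}.
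\]
Both terms on the left are nonnegative. The first forces $S_{r+1}\le(1-c_1\eps^2/2)S_r$. Since $|\psi(w_r)|\to|\psi(w_\infty)|>0$, the second then forces $p_r$ to decay geometrically. This contradicts Lem.~\ref{lem-probe}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-neg}]
Consider any schedule made of rounds for which $L/m\to0$ and $\Sigma_{m+L}-\Sigma_m\to0$. It satisfies $\nu(n,i)/n\to\frac13$ and $\Lambda_i(n)-\Lambda(n)\to0$. By \eqref{eq-window}, the ratios in Assum.~\ref{as-us}(ii) tend to $1$, so such a schedule is admissible.

Suppose that a given rest starts at an a.s.\ finite time. The schedule that prolongs this rest forever is admissible, so its iterates approach $\Q_f$ by Thm.~\ref{thm-yws}(i). On $\Q_f$ we have $g_s=0$, $p=0$, and $\phi(x_1)=w$. Hence \eqref{eq-ready} eventually holds, and the rest ends a.s. With Lem.~\ref{lem-push}, induction shows that a.s.\ all stages end.

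Let $c_0:=\inf_{n\ge1}n\alpha_n>0$. In an $\eps_j$-round,
\[
\eps_j>\Sigma_{m+L-1}-\Sigma_m\ge c_0\ln\frac{m+L-1}{m}.
\]
Since $\eps_j\to0$, the full schedule has $L/m\to0$ and $\Sigma_{m+L}-\Sigma_m\to0$. It is therefore admissible. By Thm.~\ref{thm-yws}(i), $\{Q_n\}$ is bounded and each of its limit points has the form $q^V$. By Lem.~\ref{lem-steer}, the vectors $V$ that occur are exactly $(0,0,y)$ with $y\in K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-pos}}

We first show that asynchrony causes only a \emph{relative} error, proportional to $\|h(Q_n)\|$. We then show that small relative errors cannot accumulate to an infinite distance. From now on, constants may depend on the model and, except where stated, on the sample path.

\subsubsection{Reducing the Algorithm to a Perturbed Flow}

Write \eqref{eq-Q} as
\begin{equation}\label{eq-sa}
Q_{n+1}(i)=Q_n(i)+\big(\Lambda_i(n+1)-\Lambda_i(n)\big)h_i(Q_n)+\Xi_n(i),
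\end{equation}
which defines $\Xi_n$. Put $\Xi_n^*:=\sup_{m>n}\|\sum_{l=n}^{m-1}\Xi_l\|$.

\begin{lemma}\label{lem-noise}
Almost surely, $\Xi_n^*=O(e^{-c\Lambda(n)})$ for some $c>0$ in case (a), and $\Xi_n^*=O(\Lambda(n)^{-2})$ in case (b).
\end{lemma}

\begin{proof}
For $i\notin Y_n$, $\Xi_n(i)=0$. For $i\in Y_n$, write $\Xi_n(i)=\alpha_{\nu(n,i)}(M_{n+1}(i)+B_n(i))$, where $M_{n+1}(i)$ is the fraction in \eqref{eq-Q} minus its conditional mean. Almost surely, $\{Q_n\}$ is bounded and $T_n(i)\to t_i>0$. Hence the conditional variances of $M_{n+1}(i)$ are bounded in $n$, and $B_n(i)=O(|T_n(i)-t_i|)$ for large $n$. For MDPs, $B_n=0$.

Let $F$ be a nonnegative nondecreasing function with $\sum_m\alpha_m^2F(\Sigma_m)^2<\infty$. The martingale
\[
\sum_{n:\,i\in Y_n}F(\Lambda_i(n))\,\alpha_{\nu(n,i)}M_{n+1}(i)
\]
has finite predictable quadratic variation, so it converges a.s. By summation by parts, the terms $M_{l+1}(i)$ contribute $O(1/F(\Lambda_i(n)))$ to $\Xi_n^*$. Assumption~\ref{as-ss} gives $\Sigma_m=m^{o(1)}$ and $\alpha_m=O(\Sigma_m/m)$, so $F(t)=t^2$ is always allowed. Since $\Lambda_i(n)/\Lambda(n)\to1$, this settles case (b).

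In case (a), choose $c>0$ such that, for large $m$, $\alpha_m\le e^{-4c\Sigma_m}$ and, if holding times are estimated, $8c\alpha_m\le\beta_m\le e^{-4c\Sigma_m}$. Then $F(t)=e^{ct}$ is allowed.

To treat $B_n$, let $\vartheta_m$ be the error of the estimate of $t_i$ after $m$ updates, and let $v$ be the variance of the holding time at $i$. Then $\E\vartheta_{m+1}^2\le(1-\beta_m)\E\vartheta_m^2+v\beta_m^2$. For large $m$, the numbers $\mu_m:=e^{4c\Sigma_m}\E\vartheta_m^2$ thus satisfy
\[
\mu_{m+1}\le e^{\beta_m/2}\big((1-\beta_m)\mu_m+v\beta_m\big)\le(1-\beta_m/2)\mu_m+2v\beta_m.
\]
They are therefore bounded. It follows that $\sum_m\alpha_me^{c\Sigma_m}|\vartheta_m|$ has finite mean. So the terms $B_l(i)$ contribute $O(e^{-c\Lambda_i(n)})$ to $\Xi_n^*$, a.s. Decreasing $c$ lets us replace $\Lambda_i$ by $\Lambda$.
\end{proof}

Let $\Phi_t$ and $\Psi_t$ be the flows of $\dot q=h(q)$ and $\dot q=H(q)$. Since $H$ is invariant under scalar translation, $\Phi_t(q)=\Psi_t(q)+\int_0^tu(\Phi_{t'}(q))\,dt'$. In particular, $H\circ\Phi_t=H\circ\Psi_t$.

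The next lemma is a form of the known geometric convergence of value iteration \cite{ScF79}; see also the block contraction for MDPs in \cite{KCSB26a}. We include a short proof for our setting.

\begin{lemma}\label{lem-contr}
There are $\bar T,\delta_1>0$ such that $\|H(\Phi_{\bar T}(q))\|\le\frac14\|H(q)\|$ whenever $\|H(q)\|\le\delta_1$.
\end{lemma}

\begin{proof}
The flow $\Psi$ is nonexpansive, so its speed $\|H(\Psi_t(q))\|$ is nonincreasing in $t$. If the lemma fails, there are points $q^k$ with $0<a_k:=\|H(q^k)\|\to0$ and $\|H(\Psi_t(q^k))\|>a_k/4$ for all $t\le k$. By (F3), choose $\bar q^k\in\Q$ with $\|q^k-\bar q^k\|\le C_0a_k$. Put
\[
H_k(v):=H(\bar q^k+a_kv)/a_k,\qquad v^k:=(q^k-\bar q^k)/a_k.
\]
Then $H_k(0)=0$, and $v\mapsto v+\tm H_k(v)$ is nonexpansive. Along a subsequence, $v^k$ converges to some $v^\infty$, and $H_k$ converges uniformly on compact sets to a map $\tilde H$ with the same two properties. The solution of $\dot v=\tilde H(v)$ from $v^\infty$ satisfies $\|\tilde H(v(t))\|\ge\frac14$ for all $t$. This contradicts (F2).
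\end{proof}

Fix this $\bar T$. Let $n_0:=0$, $n_{k+1}:=\min\{n\mid\Lambda(n)\ge\Lambda(n_k)+\bar T\}$, and $q_k:=Q_{n_k}$.

\begin{lemma}\label{lem-track}
Almost surely, uniformly for $n_k\le m\le n_{k+1}$,
\[
\big\|Q_m-\Phi_{\Lambda(m)-\Lambda(n_k)}(q_k)\big\|\le o(1)\,\|h(q_k)\|+O(\Xi_{n_k}^*)\qquad\text{as }k\to\infty.
\]
A bound of the same form holds for $\|q_{k+1}-\Phi_{\bar T}(q_k)\|$.
\end{lemma}

\begin{proof}
We first claim that
\[
\omega_k:=\max_i\max_{n_k\le m\le n_{k+1}}\big|\Lambda_i(m)-\Lambda_i(n_k)-\Lambda(m)+\Lambda(n_k)\big|\to0.
\]
Fix a rational $x>0$, and cut $[n_k,m]$ at the successive images of $n_k$ under $\bar n(\cdot,x)$. By (F1) and \eqref{eq-window}, the increments of $\Lambda_i$ and $\Lambda$ over each complete piece have ratio $1+o(1)$. Over the last piece, both are at most $Cx+o(1)$. Thus $\limsup_k\omega_k\le Cx$, and the claim follows.

On $[0,\bar T+1]$, the function $t\mapsto h(\Phi_t(q_k))$ has supremum and Lipschitz constant $O(\|h(q_k)\|)$, by Gronwall's inequality. Put $X_m:=\Phi_{\Lambda(m)-\Lambda(n_k)}(q_k)$. The increments of $\Lambda$ tend to $0$, so
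\[
X_m(i)=q_k(i)+\sum_{l=n_k}^{m-1}\big(\Lambda(l+1)-\Lambda(l)\big)h_i(X_l)+o(1)\,\|h(q_k)\|.
\]
By summation by parts, replacing $\Lambda$ by $\Lambda_i$ in this sum costs $O(\omega_k\|h(q_k)\|)$. Subtract the resulting identity from the summed form of \eqref{eq-sa}. The increments of $\Lambda_i$ are at most $d$ times those of $\Lambda$, so the discrete Gronwall inequality gives the first bound. The second follows because $\Lambda(n_{k+1})-\Lambda(n_k)\to\bar T$.
\end{proof}

We now separate the motion along constant vectors. Let $z(q)$ be the value at time $\bar T$ of the solution of the scalar equation $\dot c=u(q+c)$, $c(0)=0$. The curve $q+c(t)$ solves $\dot x=h(x)-H(q)$, so Gronwall's inequality gives
\[
\|\Phi_{\bar T}(q)-q-z(q)\|=O(\|H(q)\|).
\]
The function $c\mapsto u(q+c)$ is decreasing and $L_f$-Lipschitz. Hence $z(q)$ has the sign of $u(q)$, and
\begin{equation}\label{eq-z}
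\gamma_*|u(q)|\le|z(q)|\le\bar T|u(q)|,\qquad\text{where }\gamma_*:=\bar Te^{-L_f\bar T}.
\end{equation}

Put $u_k:=u(q_k)$, $z_k:=z(q_k)$, $R_k:=\|H(q_k)\|$, and $e_k:=q_{k+1}-q_k-z_k$. By Thm.~\ref{thm-yws}(i), $R_k\to0$. Also $\|h(q_k)\|\le R_k+|u_k|$. Lemmas~\ref{lem-contr} and~\ref{lem-track} therefore give a constant $C$ such that, for every $\rho>0$ and all sufficiently large $k$,
\begin{equation}\label{eq-rec}
\|e_k\|\le CR_k+\rho|u_k|+C\,\Xi_{n_k}^*,\qquad R_{k+1}\le\tfrac12R_k+\rho|u_k|+C\,\Xi_{n_k}^*.
\end{equation}

\subsubsection{Bounding the Total Distance Traveled}

A SISTr function gives no rate of decrease for $|u_k|$. The next lemma nevertheless shows that $\{u_k\}$ is summable. The reason is that once $u_k$ is positive and large compared with the other errors, the accumulated scalar translation can never return to its current level.

\begin{lemma}\label{lem-barrier}
Let $B>0$ and $\lambda\in(0,1)$. There is $\rho>0$, depending only on $B,\lambda,\bar T,L_f$, with the following property. Suppose $\{q_k\}$ is bounded and there are numbers $W_k\ge0$ such that, for all $k\ge k_0$,
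\begin{equation}\label{eq-W}
\|e_k\|\le BW_k+\rho|u_k|,\qquad W_{k+1}\le\lambda W_k+\rho|u_k|.
\end{equation}
Then $\sum_k|u_k|<\infty$.
\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants depending only on $B,\lambda,\bar T,L_f$, and all indices are at least $k_0$. Put
\[
\sigma_k:=\sum_{j=k_0}^{k-1}z_j,\qquad v_k:=q_k-\sigma_k,\qquad U_{k,l}:=\sum_{j=k}^{l-1}|u_j|.
\]
Then $v_{k+1}-v_k=e_k$, and $\sigma_{k+1}$ is the value at time $\bar T$ of the solution of $\dot\sigma=u(v_k+\sigma)$ started at $\sigma_k$. Summing \eqref{eq-W} gives, for $k\le l$,
\begin{equation}\label{eq-sum}
\sum_{j=k}^lW_j+\|v_l-v_k\|\le C(W_k+\rho U_{k,l}).
\end{equation}

Call $k$ \emph{rising} if $u_k>\rho^{-1/2}W_k$. Let $c_*:=\frac12\min\{\gamma_*,1/L_f\}$. We claim that
\begin{equation}\label{eq-barrier}
k\text{ rising}\quad\Longrightarrow\quad\sigma_m>\sigma_k+c_*u_k\ \text{ for all }m>k.
\end{equation}
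Otherwise, choose a violating pair $(k,m)$ with $m-k$ minimal, and put $l:=m-1$. By \eqref{eq-z}, $l>k$. By minimality, $\sigma_j>\sigma_k+c_*u_k\ge\sigma_m$ for $k<j\le l$. None of these $j$ is rising, since $(j,m)$ would be a shorter violating pair.

Because $\sigma_l\ge\sigma_k$, the positive increments in this interval outweigh the negative ones. By \eqref{eq-z} and \eqref{eq-sum},
\[
\gamma_*U_{k,l}\le2\sum_{j=k}^{l-1}z_j^+\le2\bar T\Big(u_k+\rho^{-1/2}\sum_{j=k}^lW_j\Big)\le C\big(u_k+\rho^{1/2}U_{k,l}\big).
\]
For small $\rho$, this gives $U_{k,l}\le Cu_k$. Then \eqref{eq-sum} gives $\|v_l-v_k\|\le C\rho^{1/2}u_k$, and so
\[
u(v_l+\sigma_k+c_*u_k)\ge u_k\big(1-L_fc_*-L_fC\rho^{1/2}\big)>0.
\]
A solution of the scalar equation $\dot\sigma=u(v_l+\sigma)$ that starts above the level $\sigma_k+c_*u_k$ must therefore stay above it. Hence $\sigma_m>\sigma_k+c_*u_k$, a contradiction. This proves \eqref{eq-barrier}.

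Now fix any $l>k_0$, and put $U:=U_{k_0,l}$ and $\sigma^*:=\max_{k_0\le j\le l}|\sigma_j|$. Apply \eqref{eq-barrier} to each rising index below $l$, with $m$ the next such index, or $m=l$ for the last one. The inequalities telescope, so the sum of $u_k$ over these indices is at most $2\sigma^*/c_*$. The other indices have $u_j^+\le\rho^{-1/2}W_j$. Therefore
\[
\gamma_*U\le2\sum_{j=k_0}^{l-1}z_j^+-\sigma_l\le C\big(\sigma^*+\rho^{-1/2}W_{k_0}+\rho^{1/2}U\big).
\]
By \eqref{eq-sum}, $\sigma^*\le2\sup_k\|q_k\|+C(W_{k_0}+\rho U)$. For small $\rho$, the last two inequalities bound $U$ independently of $l$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-pos}]
Since $\Lambda(n_k)\ge k\bar T$, Lem.~\ref{lem-noise} gives $\sum_k\Xi_{n_k}^*<\infty$ in both cases. We show that $\sum_k|u_k|<\infty$.

In case (a), $\Xi_{n_k}^*=O(\lambda_0^k)$ for some $\lambda_0\in(\frac12,1)$. Fix $\lambda\in(\lambda_0,1)$, and let $W_k:=R_k+C'\lambda_0^k$ with $C'$ large. By \eqref{eq-rec}, there is $B$ such that, for every $\rho>0$, \eqref{eq-W} holds for all large $k$. Lemma~\ref{lem-barrier} applies.

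In case (b), the scalar equation gives $|u(q+z(q))|\le e^{-\kappa\bar T}|u(q)|$. Hence $|u_{k+1}|\le e^{-\kappa\bar T}|u_k|+L_f\|e_k\|$. Sum this inequality and both inequalities of \eqref{eq-rec}. We obtain
\[
(1-e^{-\kappa\bar T})\sum_{k\le l}|u_k|\le C_\rho+L_f(2C+1)\rho\sum_{k\le l}|u_k|,
\]
where $C_\rho$ does not depend on $l$. Taking $\rho$ small gives the claim.

In both cases, \eqref{eq-rec} now gives $\sum_kR_k<\infty$ and $\sum_k\|e_k\|<\infty$. With \eqref{eq-z}, we get $\sum_k\|q_{k+1}-q_k\|<\infty$, so $\{q_k\}$ converges. Since $h(q_k)\to0$, Lem.~\ref{lem-track} shows that $\{Q_n\}$ has the same limit. This limit lies in $\Q_f$ by Thm.~\ref{thm-yws}(i).
\end{proof}

\section{Discussion}\label{sec-5}

The distinction in \cite{YWS25b} between convergence to a set and convergence to a point is real. The boundary is governed by the same decay exponent $\ell(\alpha)$ that appears in the shadowing analysis, but it lies at zero. If the noise and the holding-time errors decay at any exponential rate in the algorithm's own time, the iterates converge. In the two slower regimes of Thm.~\ref{thm-neg}, a vanishing amount of asynchrony can amplify these errors and steer the iterates over an arbitrary continuum.

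Some cases are not settled here. The example in Model A uses a history-dependent schedule, and we do not determine whether non-convergence can occur when the updated pairs follow a fixed Markov chain. The condition $\inf_{n\ge1}n\alpha_n>0$ serves only to keep the rounds short, but it excludes $\alpha_n=1/(An\ln n)$ combined with still slower holding-time estimation. Finally, our examples use a function $f$ whose derivative along constant vectors vanishes on the limit set. By Thm.~\ref{thm-pos}(b), some such flatness is necessary in MDPs. We do not determine when it is necessary in SMDPs.

\end{document}
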